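# A Short Analysis of Fully Sequential PAC Identification of One of the Best *m* Bandit Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Roy Chaudhuri and Kalyanakrishnan (2017): their algorithm $\mathcal F_2$ finds, with probability at least $1-\delta$, an arm whose mean is at most $\epsilon$ below the $m$-th highest, and takes $O(H_\epsilon\log(H_\epsilon/\delta))$ pulls in expectation. We replace their case analysis by one inequality about the widest of $m+1$ confidence intervals. A count of rounds then yields the theorem with explicit constants. The only external result used is Hoeffding's inequality. Separately, we point out a time index in the published stopping test that must be corrected for the theorem to hold.

## 1 Introduction

In pure exploration of a stochastic multi-armed bandit, an experimenter pulls arms until a good one can be named with confidence (Even-Dar, Mannor, and Mansour 2002). Fully sequential algorithms choose their pulls from current confidence intervals, and so stop early when the means are well separated. The difficulty in analysing them is that they rank arms by their intervals, whereas the bound to be proved ranks arms by their true means. We show that for one such algorithm, the ways in which these rankings can disagree need not be listed.

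**Background.** Let $\mathcal A=\{a_1,\dots,a_n\}$, $n\ge2$, be a set of arms. Arm $a$ yields i.i.d. rewards in $[0,1]$ with unknown mean $\mu_a$. We number the arms so that $\mu_{a_1}\ge\dots\ge\mu_{a_n}$. An arm is *$(\epsilon,m)$-optimal* if its mean is at least $\mu_{a_m}-\epsilon$. The following problem is due to Roy Chaudhuri and Kalyanakrishnan (2017).

**Definition 1 (Q-F)** *An algorithm solves* Q-F *if, given any such bandit, any $m\in\{1,\dots,n\}$, and any $\epsilon,\delta\in(0,1]$, it stops almost surely, and its answer is an $(\epsilon,m)$-optimal arm with probability at least $1-\delta$.*

**Problem statement.** Every answer is correct when $m=n$, so let $m<n$. The gaps and the hardness of an instance are

$$\Delta_a=\mu_{a_1}-\min(\mu_a,\mu_{a_{m+1}}),\qquad H_\epsilon=\sum_{a\in\mathcal A}\frac1{\max(\Delta_a,\epsilon/2)^2}.$$

Note that $H_\epsilon\ge n$. Theorem 4.1 of Roy Chaudhuri and Kalyanakrishnan (2017), which they identify as their main contribution, asserts that $\mathcal F_2$ solves Q-F with expected sample complexity $O(H_\epsilon\log(H_\epsilon/\delta))$. Our aim is a simple proof of this statement.

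**Contributions.**

1. In Section 3 we prove the theorem for the original sampling rule, confidence bounds and hardness, with arbitrary tie-breaking. We obtain the explicit bound $240H_\epsilon\ln(64H_\epsilon/\delta)$.
2. In Section 4, on which the proof does not depend, we justify our reading of the stopping test. The published pseudocode pairs one round's arms with the next round's bounds. Taken literally, that test still gives the claimed sample complexity, but can return a wrong arm with probability close to 1.

## 2 Related Work

The original proof adapts the analysis of LUCB (Kalyanakrishnan et al. 2012). It matches three sets of arms kept by the algorithm against three sets defined by the true means. Its published outline has four families of events (*CROSS*, *ErrL*, *ErrU*, *Needy*) and a nested case analysis with eight branches, followed by LUCB's pigeonhole argument; the details are deferred to a supplement. Roy Chaudhuri and Kalyanakrishnan (2019) later analyse a different algorithm, for finding $k$ of the best $m$ arms, by an argument that they describe as similar. We are not aware of a shorter analysis of $\mathcal F_2$.

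The closest precedent for our approach is the analysis of UGapE by Gabillon, Ghavamzadeh, and Lazaric (2012). We borrow their idea of bounding the stopping statistic in terms of the gap and confidence radius of the more uncertain contentious arm. Chen *et al.* (2014) use the widest interval similarly in combinatorial bandits, and Réda, Kaufmann, and Delahaye-Duriez (2021) prove such an inequality for LUCB and its linear extensions. These works bound, with high probability, the cost of identifying an entire best subset. Their gaps, such as $\mu_{a_m}-\mu_{a_{m+1}}$, can vanish while every $\Delta_a$ is large, so their results do not give the theorem above.

Our contribution is an inequality of this kind for $\mathcal F_2$ and the gaps $\Delta_a$, proved without cases. The remaining ingredients are familiar. The union bound is the one used for LUCB, and paying in expectation for each round with a failed interval is standard in regret analysis (Auer, Cesa-Bianchi, and Fischer 2002).

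## 3 A Fully Sequential Algorithm for Q-F and Its Analysis

### 3.1 Algorithm $\mathcal F_2$

At the start of round $t$, let $u_a^t$ and $\hat p_a^t$ be the number of pulls and the empirical mean of arm $a$. Put

$$\lambda(t)=\ln\frac{5nt^4}{4\delta},\qquad \beta_a^t=\sqrt{\frac{\lambda(t)}{2u_a^t}}.$$

The confidence interval of $a$ runs from $lcb(a,t)=\hat p_a^t-\beta_a^t$ to $ucb(a,t)=\hat p_a^t+\beta_a^t$.

> **Algorithm 1: $\mathcal F_2$** (Roy Chaudhuri and Kalyanakrishnan 2017)
>
> Pull every arm once. Then, for $t=n+1,n+2,\dots$:
>
> 1. Let $h_*^t$ be an arm with the highest $lcb(\cdot,t)$.
> 2. Of the other arms, let $A_2^t$ hold the $m-1$ with the highest $ucb(\cdot,t)$, and $A_3^t$ the remaining $n-m$.
> 3. Let $m_*^t$ be a least-pulled arm of $A_2^t$, and $l_*^t$ an arm of $A_3^t$ with the highest $ucb(\cdot,t)$.
> 4. If $ucb(l_*^t,t)-lcb(h_*^t,t)\le\epsilon$, stop and return $h_*^t$.
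> 5. Pull $h_*^t$, $m_*^t$ and $l_*^t$.

Any tie-breaking rule is allowed. When $m=1$, the set $A_2^t$ is empty and $m_*^t$ is omitted throughout.

### 3.2 Correctness and Sample Complexity

Call a round *good* if every arm's interval in that round contains its mean, and *bad* otherwise.

**Lemma 3.1** *Let round $t$ be good, and let $x$ be a least-pulled arm among $h_*^t,m_*^t,l_*^t$. Then*

$$\Delta_x+ucb(l_*^t,t)-lcb(h_*^t,t)\le4\beta_x^t.$$

**Proof** Write $U=ucb(l_*^t,t)$, $L=lcb(h_*^t,t)$ and $w=2\beta_x^t$. Consider the $m+1$ arms

$$S=\{h_*^t\}\cup A_2^t\cup\{l_*^t\}.$$

By the choice of $m_*^t$, arm $x$ is least pulled in all of $S$. Hence every arm of $S$ has an interval of length at most $w$.

The highest upper bound of all arms is attained in $S$, and no lower bound exceeds $L$. Therefore

$$\mu_{a_1}\le L+w.$$

The arms of $A_2^t\cup\{l_*^t\}$ have upper bounds at least $U$, and so lower bounds at least $U-w$. The lower bound of $h_*^t$ is at least as high as theirs. Thus every mean in $S$ is at least $U-w$. Since $S$ contains $x$ and has $m+1$ members,

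$$\min(\mu_x,\mu_{a_{m+1}})\ge U-w.$$

Subtracting gives $\Delta_x\le L-U+2w$. ∎

**Theorem 3.2** *$\mathcal F_2$ solves* Q-F*, and its expected number of pulls is at most*

$$240H_\epsilon\ln(64H_\epsilon/\delta)=O(H_\epsilon\log(H_\epsilon/\delta)).$$

**Proof** Write $H=H_\epsilon$, and let $B$ be the number of bad rounds in the whole run.

*Bad rounds.* Hoeffding's inequality (Hoeffding 1963) states that the average of $u$ i.i.d. variables in $[0,1]$ differs from their mean by more than $r$ with probability at most $2e^{-2ur^2}$. If round $t$ is reached and is bad, then for some arm $a$ and some $u\le t$, the average of the first $u$ rewards of $a$ differs from $\mu_a$ by more than $\sqrt{\lambda(t)/(2u)}$. By a union bound,

$$\mathbb E[B]\le\sum_{t\ge3}2nt\,e^{-\lambda(t)}=\frac{8\delta}5\sum_{t\ge3}\frac1{t^3}\le\frac\delta5.\tag{1}$$

*Sample complexity.* Let $T\ge n$, and suppose the algorithm has not stopped in any round $t\le T$. In each good round $t\le T$, Lemma 3.1 gives a pulled arm $x$ with $\Delta_x+\epsilon<4\beta_x^t$, so that

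$$1\le u_x^t<\frac{8\lambda(T)}{(\Delta_x+\epsilon)^2}.$$

Each pull increases the arm's count. Hence an arm $a$ serves as $x$ in at most $8\lambda(T)/(\Delta_a+\epsilon)^2$ of these rounds. Summing over arms and adding the bad rounds,

$$T\le n+B+8H\lambda(T).\tag{2}$$

The inequality $\ln y\le y-1$, at $y=T/(64H)$, gives

$$8H\lambda(T)\le8H\lambda(64H)+T/2-32H.$$

Substituting this in (2) and using $n-32H\le-1$, we get

$$T\le16H\lambda(64H)+2(B-1).$$

By (1), $B$ is almost surely finite, so the algorithm stops almost surely. For the largest admissible $T$, the total number of pulls is at most $3T$. Its expectation is therefore at most $48H\lambda(64H)$, and $\lambda(64H)\le5\ln(64H/\delta)$ because $n\le H$.

*Correctness.* By (1), with probability at least $1-\delta/5$ no round is bad. In that event, in the final round $t$, every $a\in A_3^t$ satisfies

$$\mu_a\le ucb(l_*^t,t)\le lcb(h_*^t,t)+\epsilon\le\mu_{h_*^t}+\epsilon.$$

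So only the $m-1$ arms of $A_2^t$ can have means above $\mu_{h_*^t}+\epsilon$. Hence $\mu_{a_m}\le\mu_{h_*^t}+\epsilon$, as required. ∎

## 4 The Time Index in the Stopping Test

Step 4 of Algorithm 1 uses arms and bounds from the same round, as LUCB does. The published pseudocode of $\mathcal F_2$ instead pulls first, and then returns $h_*^t$ if

$$ucb(l_*^t,t+1)-lcb(h_*^t,t+1)\le\epsilon.$$

Call this literal version $\mathcal F_2'$. After its pull, $l_*^t$ need no longer have the highest upper bound in $A_3^t$, so the test can overlook a better arm. We regard the mismatch as a misprint. The next result shows that it does not affect the order of the sample complexity bound, and that correctness fails unless it is repaired.

**Proposition 4.1** *$\mathcal F_2'$ takes $O(H_\epsilon\log(H_\epsilon/\delta))$ pulls in expectation, but does not solve* Q-F.

**Proof** *Sample complexity.* For $t\ge3$ we have $\lambda(t)\ge2$ and $\lambda(t+1)\le2\lambda(t)$. So a pull of $a$ moves its empirical mean by at most $1/(u_a^t+1)\le\beta_a^t$, and $\beta_a^{t+1}\le2\beta_a^t$. Each end of its interval thus moves outward by at most $2\beta_a^t$. If $\mathcal F_2'$ continues after a good round $t$, Lemma 3.1 therefore gives $\Delta_x+\epsilon<8\beta_x^t$. The count in Theorem 3.2 now applies with $4H$ in place of $H$, and the final round adds at most three pulls.

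*Failure of correctness.* Fix $\delta<1$ and $m=1$. Take two arms $b,c$ that always pay $1/2$, and an arm $z$ that always pays $0$. Break ties in the order $b,c,z$. The sampling rule does not involve $\epsilon$; let it run forever.

By induction, $b$ always has the most pulls and equals $h_*^t$. The other arm pulled is $z$ if $\beta_z^t>1/2+\beta_c^t$, and $c$ otherwise. Hence $u_z^t=O(\log t)$, and both $\beta_b^t$ and $\beta_c^t$ are $O(\sqrt{(\log t)/t})$. Also, $z$ is pulled infinitely often, since otherwise $\beta_z^t\to\infty$.

It follows that there are arbitrarily large $t$ such that $z$ is pulled in round $t$ but not in round $t-1$. For such $t$,

$$ucb(z,t+1)=\beta_z^{t-1}\sqrt{\frac{\lambda(t+1)}{\lambda(t-1)}\cdot\frac{u_z^t}{u_z^t+1}}\le\left(\frac12+O\Big(\sqrt{\tfrac{\log t}{t}}\Big)\right)\left(1-\Omega\Big(\tfrac1{\log t}\Big)\right).$$

For large $t$ this is below $lcb(b,t+1)=1/2-\beta_b^{t+1}$. So there is a round $t_0$, independent of $\epsilon$, by which $\mathcal F_2'$ has returned $b$.

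Now take $\epsilon<1/4$, and let $c$ pay $1$ with probability $4\epsilon$ and $1/2$ otherwise. Its mean is $1/2+2\epsilon$, so $b$ is not $(\epsilon,1)$-optimal. With probability at least $1-4\epsilon t_0$, the first $t_0$ rewards of $c$ all equal $1/2$, and $\mathcal F_2'$ still returns $b$. This probability exceeds $\delta$ when $\epsilon$ is small. ∎

## 5 Conclusion

The guarantee for $\mathcal F_2$ rests on one property of its sampling rule: in every round it pulls an arm with the widest interval among its $m+1$ leading arms. In a good round these intervals reach both as high as the best mean and as low as the $(m+1)$-th mean. Until the algorithm stops they also overlap, so the widest must be long compared with its arm's gap. Counting the rounds in which this can happen gives termination and the expected sample complexity together.

We have used the fact that the least-pulled arm has the widest interval. This need not hold for the KL-divergence bounds preferred in experiments (Kaufmann and Kalyanakrishnan 2013). For those bounds, the argument suggests choosing $m_*^t$ by interval width instead of by number of pulls.
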